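# SHARP BOUNDS ON THE BENEFIT OF PARTIAL UPDATES FOR NONLINEAR NETWORK FLOW PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract:** The gradient type method with flexible communication of El Baz, Spiteri, Miellou, and Gazen is studied for strongly convex network flow problems, starting from a subsolution. Each processor holds one price, messages are instantaneous, and the stepsize is half the monotonicity limit. The worst case time needed to bring every node deficit below the tolerance of the inner loop is determined for processors of equal speed. Let $n$ be the number of nodes and $R$ the normalized initial distance to the solution in the maximum norm, with $n$ and then $R$ large. This time is of order $nR$ if partial updates are sent only at a fixed finite set of inner steps. It is of order $R\sqrt{\log n}$ if all of them are sent. If a processor may lose one time unit in $M$, the worst case is at least of order $Rn^{1/M}$, whichever partial updates are sent.

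**Keywords:** Asynchronous iterations, flexible communication, convex network flow problems, gradient methods, worst case complexity, lower bounds.

## 1. INTRODUCTION

We study the dual of the convex network flow problem, in which each node adjusts a price in order to cancel its flow deficit. Asynchronous relaxation and gradient algorithms for this problem were analysed in [BeE87] and [Elb96]. El Baz, Spiteri, Miellou, and Gazen [ESMG96] added flexible communication. In their implementation, a processor repeats gradient steps until its own deficit is below a tolerance, and it sends the intermediate values whose rank belongs to a given set $Q$. They proved monotone convergence and observed a speedup with $Q=\{3\}$, but gave no rate.

We ask how much the choice of $Q$ can gain. We measure the settling time, after which every deficit stays below the tolerance and no inner loop is executed. In the model of Section three, with $n$ and $R$ in the ranges given in Theorem 3.1, the worst case settling time is as follows.

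| Partial updates sent | Processors | Worst case settling time |
|---|---|---|
| $Q$ finite, possibly empty | equal speeds | $\Theta(nR)$ |
| all | equal speeds | $\Theta(R\sqrt{\log n})$ |
| any $Q$ | idle at most one unit in $M$ | $\Omega(Rn^{1/M})$ |

Thus a finite policy does not improve the order of the worst case, whereas sending every partial update improves it by a factor of order exactly $n/\sqrt{\log n}$. For the sum of the deficits, on which the termination test of [ESMG96] is based, no policy improves the order.

The main difficulty is the upper bound in the second line. The arc characteristics are arbitrary nondecreasing Lipschitz functions, and a processor ignores incoming messages during its inner loop. To our knowledge the bound is new even for the synchronous gradient method. For that method, the Euclidean estimate of the gradient, whose continuous form goes back to [Bre71], gives $O(R\sqrt n)$. The theory of averaged nonexpansive mappings gives $O(R^2)$ (see [BaB96]).

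The closest earlier work is linear. Norris, Peres, and Zhai [NPZ14] showed that a random walk on a graph with $n$ vertices first hits a given vertex at time $t$ with probability $O(\log n/t)$. They also gave trees on which this probability reaches order $\sqrt{\log n}/t$; see also [Chi26]. Subsection 4.3 adapts their use of a concentrated hitting time. For symmetric linear semigroups in continuous time, a square root of this kind corresponds to the sector of analyticity found in [LiP95]. These linear arguments do not apply here. Our proof combines classical truncation and energy estimates (see [Bre71], [BeC91]) with a convexity argument for running maxima of the prices.

Reference is also made to [ANP25] and [GPZ25] for rates of exact relaxation with power law costs, and to [GuPZ14] for the concentration of a random walk by controlled idling, an effect related to subsection 4.4. Our lower bounds concern the method of [ESMG96], not all methods: synchronous anchored iterations reach the tolerance in $O(R)$ steps (see [SaS17]).

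Section two states the problem. The algorithms and the main results are given in Section three. The worst case networks are constructed in Section four. Section five concludes, and Section six contains the proof of the upper bound.

## 2. THE PROBLEM

### 2.1. Problem formulation

Let $(N,A)$ be a connected directed graph with $n\ge2$ nodes and with supplies $b_i$ summing to zero. We minimize $\sum_{(i,j)\in A}c_{ij}(f_{ij})$ over the flows whose net outflow at each node $i$ is $b_i$.

**Assumption 2.1.** Each $c_{ij}$ is proper, lower semicontinuous, and strongly convex with modulus $1/\beta$.

**Remark 2.1.** Let $c^*_{ij}$ be the conjugate of $c_{ij}$. The characteristic $\varphi_{ij}=\nabla c_{ij}^*$ is nondecreasing and $\beta$-Lipschitz on $\mathbb R$. Conversely, any such function is the characteristic of a cost satisfying Assumption 2.1, namely the conjugate of a primitive. We therefore describe networks by their characteristics.

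### 2.2. The dual problem

Fix a destination $d$ with price $p_d=0$, and put $V=N-\{d\}$ and $m=n-1$. The dual problem is to minimize over $p\in\mathbb R^V$ the functional
$$q(p)=\sum_{(i,j)\in A}c^*_{ij}(p_i-p_j)-\sum_{i\in V}b_ip_i .$$
For $i\in N$ let
$$g_i(p)=\sum_{(i,j)\in A}\varphi_{ij}(p_i-p_j)-\sum_{(j,i)\in A}\varphi_{ji}(p_j-p_i)-b_i .$$
Then $g=(g_i)_{i\in V}$ is the gradient of $q$, and $g_d=-\sum_{i\in V}g_i$. We call $|g_i|$ the deficit and $-g_i$ the surplus of node $i$.

**Assumption 2.2.** The set of dual solutions is nonempty and compact.

This set then has a minimal element $\underline p$ (see [BeE87, Proposition 2]).

**Assumption 2.3.** The starting point is a subsolution: $p(0)\le\underline p$ and $g(p(0))\le0$.

In [ESMG96] each initial price must also be at most the smallest minimizer of $q$ along its coordinate. All our examples satisfy this condition too.

Inequalities, maxima, minima, and positive parts of vectors are componentwise. A scalar added to a vector is added to each component. The Euclidean norm is $\|\cdot\|$, and logarithms are in base two.

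## 3. PARALLEL ITERATIVE ALGORITHMS

### 3.1. The gradient mapping

Let $a$ be the largest degree of a node of $V$. The gradient mapping $F(p)=p-g(p)/\alpha$ is monotone when $\alpha\ge\beta a$ (compare [Elb96]). Throughout we take
$$\alpha=2\beta a .$$
This differs from the value in [ESMG96] by the factor two and by the omission of the degree of $d$, whose price is never updated.

Let $\epsilon>0$ be the tolerance of the inner loop. We say that an instance has *range at most* $R$, where $R\ge1$, if $\underline p-p(0)\le R\epsilon/\alpha$.

We measure prices in units of $\epsilon/\alpha$ and flows in units of $\epsilon$. Then $\alpha=\epsilon=1$, the characteristics are Lipschitz with constant $\sigma=1/(2a)$, and $\underline p-p(0)\le R$. These units are used in the rest of Sections three and four.

**Lemma 3.1.** For all $p,p'$ we have $F(p')-F(p)=\Pi(p'-p)$ for some symmetric nonnegative matrix $\Pi$ with row sums at most $1$, diagonal entries at least $1/2$, and eigenvalues in $[0,1]$. In particular $g$ is $1$-Lipschitz, and
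$$p'\le p+t,\quad t\ge0\quad\Longrightarrow\quad F(p')\le F(p)+t .\tag{3.1}$$

*Proof:* Weight each arc by the secant slope of its characteristic between the two price differences, or by zero if they coincide. Then $I-\Pi$ is the weighted Laplacian with the row and column of $d$ removed. Its diagonal entries are at most $\sigma a=1/2$. The assertions follow, using Gershgorin's theorem for the eigenvalues. Q.E.D.

### 3.2. The gradient type method with flexible communication

Processor $i\in V$ holds $p_i$ and copies of the adjacent prices. A *step* replaces $p_i$ by $F_i$ evaluated at these local data. Given a set $Q$ of positive integers, each processor repeats the following routine, taken from [ESMG96, subsection 4.3].

1. Read the latest values sent by the adjacent processors.
2. While the deficit computed from the local data is at least $\epsilon$, make a step. Send the result if the rank of this step within the loop belongs to $Q$.
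3. Read again, make one step, and send the result.

The choice $Q=\emptyset$ gives the method without partial updates. We write $Q=\mathbb N$ when all partial updates are sent.

Every step takes one unit of time. Tests, reads, and messages take no time, so a value sent at time $k$ is available to a read at time $k$. The initial prices are known to all processors. We denote by $p(k)$ the vector of prices held by their owners at time $k$, whether sent or not. Except in Theorem 3.1(c) and subsection 4.4, no processor is ever idle.

The following monotonicity property is essentially that of [ESMG96].

**Proposition 3.1.** Let Assumptions 2.1 to 2.3 hold. For every $Q$ and $k$,
$$p(k)\le p(k+1)\le F(p(k))\le\underline p .$$

*Proof:* We argue by induction. Let $p^i(k)$ be the local vector used by processor $i$ for its step at time $k$. If the prices are nondecreasing up to time $k\ge1$, then $p^i(k-1)\le p^i(k)\le p(k)$. By (3.1),
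$$p_i(k)=F_i(p^i(k-1))\le F_i(p^i(k))=p_i(k+1)\le F_i(p(k))\le F_i(\underline p)=\underline p_i .$$
For $k=0$ the first inequality comes from Assumption 2.3. Q.E.D.

### 3.3. The total deficit

By Proposition 3.1 all surpluses in $V$ are nonnegative. Their sum $g_d(p(k))$ is nonincreasing in $k$, since $g_d$ is nonincreasing in each price.

**Proposition 3.2.** Let Assumptions 2.1 to 2.3 hold, with range at most $R$. For every $Q$, the inequality $g_d(p(k))<\epsilon$ holds from some time at most $3nR$ onward.

*Proof:* Each step of instruction 2 raises a price by at least $1$. Hence at most $mR$ time units contain such a step. If neither of the units starting at $k-1$ and at $k$ contains one, then all prices are sent and read at time $k$, and $p(k+1)=F(p(k))$. In that case the sum of the prices increases by $g_d(p(k))$.

Therefore $g_d(p(k))\ge1$ for at most $1+2mR+mR\le3nR$ values of $k$. These values form an initial segment. Q.E.D.

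Remark 4.1 will show that this order is attained for every $Q$.

### 3.4. The settling time

**Definition 3.1.** The *settling time* is the least $K$ such that $|g_i(p(k))|<\epsilon$ for all $i\in V$ and all $k\ge K$. We denote by $K_Q(n,R)$ its supremum over all instances satisfying Assumptions 2.1 to 2.3 with at most $n$ nodes and range at most $R$.

The upper bound depends on only one feature of flexible communication.

**Definition 3.2.** A sequence $\{p(k)\}$ is *prompt* if $p(k)\le p(k+1)\le F(p(k))$ for all $k$, and if $p_i(k+1)=F_i(p(k))$ whenever $p_i(k+1)-p_i(k)<\epsilon/\alpha$.

The method with $Q=\mathbb N$ is prompt. Indeed, a step shorter than $\epsilon/\alpha$ belongs to instruction 3. It follows a read, and this read returns the current prices because every earlier step has been sent. The synchronous gradient method is also prompt.

**Proposition 3.3.** Let Assumption 2.1 hold and let $R\ge1$. Every prompt sequence satisfying $p(k)-p(0)\le R\epsilon/\alpha$ for all $k$ has settling time at most
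$$C\big(R\sqrt{\log n}+\sqrt R\,\log n\big),$$
where $C$ is an absolute constant.

*Proof:* see Appendix.

We can now state the main result, with the convention $\max\emptyset=0$.

**Theorem 3.1.** Consider the method of subsection 3.2 with $\alpha=2\beta a$.

(a) If $Q$ is finite, $n\ge4$, and $R\ge96n^2(1+\max Q)$, then
$$\tfrac14(n-2)R\le K_Q(n,R)\le3nR .$$

(b) There are absolute constants $c,C,n_0>0$ such that, for $n\ge n_0$ and $R\ge\log n$,
$$cR\sqrt{\log n}\le K_{\mathbb N}(n,R)\le CR\sqrt{\log n}.$$
The lower bound holds for every $Q$ containing $1$.

(c) Let $M\ge2$ and $n\ge3$ be integers, and let $R$ be sufficiently large in terms of $M$ and $n$. Allow each processor to be idle for at most one of any $M$ consecutive time units. Then, for every $Q$, some instance with $n$ nodes and range at most $R$ has an execution with settling time at least $\frac12R(n/2)^{1/M}$.

The upper bounds follow from Propositions 3.2 and 3.3. The lower bounds are proved in the next Section.

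## 4. WORST CASE NETWORKS

### 4.1. Arcs to the destination

Three of the examples use arcs which carry no flow between price zero and a threshold.

**Lemma 4.1.** Suppose that the arcs incident to $d$ are the arcs $(i,d)$, $i\in V$, with
$$\varphi_{id}(t)=\sigma\min(t,0)+\sigma(t-H_i)_+,\qquad H_i\ge0 .\tag{4.1}$$
Suppose that all other characteristics vanish at $0$ and that $0\le b_i\le\sigma(R-H_i)$ for $i\in V$. Then Assumptions 2.2 and 2.3 hold with $p(0)=0$, and the range is at most $R$.

*Proof:* The arcs (4.1) make $q$ coercive. If the smallest price of a vector is negative, then $g_i<0$ at a node attaining it. If the largest price exceeds $R$, then $g_i>0$ at a node attaining it. Hence every solution lies in $[0,R]^V$. Finally, $g_i(0)=-b_i\le0$. Q.E.D.

**Remark 4.1.** Take $m\ge2$ and only the arcs (4.1), with $H_i=R-1$ and $b_i=1/m$. Each price rises by $1/m$ per step until it exceeds $R-1$. Thus $g_d(p(k))=1$ for $k\le m(R-1)$, whatever $Q$ is. For $R\ge2$, partial updates therefore cannot improve the order of Proposition 3.2.

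### 4.2. Finite policies

In the following network, each node releases most of its surplus to its successor early in a long inner loop, but after its last partial update. The loops are then executed one after another.

*Proof of the lower bound in Theorem 3.1(a):* Let $V=\{1,\dots,m\}$ and $W=12m(1+\max Q)$, so that $R\ge8mW$. Use the arcs (4.1) with
$$H_i=R-2Wi\ge 3R/4,$$
and the arcs $(i,i+1)$, $i<m$, with
$$\varphi_{i,i+1}(t)=\min\{2(m-i),\,(t-W)_+/6\}.$$
Here $a=3$ and $\sigma=1/6$. Each arc $(i,i+1)$ carries no flow for $t\le W$ and is saturated for $t\ge2W$. Put $b_1=2m$, and $b_i=0$ for the other nodes of $V$. Lemma 4.1 applies.

We construct times $0=t_1<\dots<t_m$, with $t_{i+1}-t_i\ge R/4$, having two properties.

- Before $t_i$, the processors $j\ge i$ make only null steps of instruction 3.
- If $i>1$, processor $i-1$ sends a value larger than $H_{i-1}$ at time $t_i$.

Suppose $t_i$ has been constructed, with $i<m$. At that time processor $i$ starts the routine and reads $p_{i+1}=0$. If $i>1$, it also reads $p_{i-1}>H_i+2W$. As long as $p_i\le H_i$, its local surplus is therefore
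$$2(m-i+1)-\varphi_{i,i+1}(p_i)\in[2,2m],$$
and this surplus equals $2$ when $p_i\ge2W$.

The loop thus continues until $p_i>H_i$. The first value of $p_i$ which is at least $2W$ is at most $2W+2m\le R/8$. Hence the loop has at least $R/4$ steps. It is finite by Proposition 3.1.

The values sent during the loop are at most $2m\max Q\le W$, so the processors $j>i$ continue to see zero surplus. Let $t_{i+1}$ be the time at which processor $i$ completes the following instruction 3. Both properties hold at $t_{i+1}$.

At time $t_m\ge(m-1)R/4$, node $m$ has surplus $2$. Q.E.D.

### 4.3. The limit of flexible communication

The next network is linear. Its nodes are duplicated so that every inner loop stops after one step.

*Proof of the lower bound in Theorem 3.1(b):* Put $H=\lfloor\log n\rfloor-1$. Choose an integer $J$ with $7R/8<J<15R/16$, and put $\kappa=32\sqrt H/J$. For $n$ large and $R\ge\log n$, such a $J$ exists and $\kappa\le1/16$.

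Take two complete binary trees with $H$ levels. Give each tree arc the characteristic $\kappa t$. Join each leaf to $d$ by an arc with characteristic $2\kappa t$. Join corresponding nodes of the two trees by an arc with characteristic $t/8$. There are at most $n$ nodes, $a=4$, and $\sigma=1/8$. All supplies are zero, so the unique solution is $0$.

On vectors which agree on the two trees, $F$ acts as the transition matrix $\Pi$ of a killed random walk on one tree. The walk follows each incident edge with probability $\kappa$, is killed at a leaf with probability $2\kappa$, and otherwise stays in place. Let $\tau$ be its killing time. On both trees put
$$p(0)=-\frac RJ\sum_{j=0}^{J-1}\Pi^j\mathbf 1 .$$
Then $-R\le p(0)\le0$. Since $(\Pi^k\mathbf 1)_i=\Pr_i(\tau>k)$, the synchronous gradient iterates satisfy
$$-g_i(p(k))=\frac RJ\Pr\nolimits_i(k<\tau\le k+J)\in[0,8/7).\tag{4.2}$$
In particular Assumption 2.3 holds.

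If $1\in Q$, the method of subsection 3.2 produces exactly these iterates. Indeed, a step multiplies the surplus computed with frozen neighbours by a factor in $[1/2,7/8]$. By (4.2) and induction, every loop ends after at most one step. Hence every step follows a read and is sent.

Start the walk at the root. Then $\tau$ is a sum of $H$ independent passage times from one level to the next, killing being the last passage. Each has mean at least $1/(2\kappa)$. Each is stochastically dominated by the passage time from $0$ to $1$ of the walk on the integers with steps $+1,-1,0$ of probabilities $2\kappa,\kappa,1-3\kappa$. By Wald's identities, the latter time has mean $1/\kappa$ and variance at most $3/\kappa^2$, hence second moment at most $4/\kappa^2$. Thus
$$\mathbb E\tau\ge\frac{J\sqrt H}{64},\qquad \operatorname{Var}\tau\le\frac{4H}{\kappa^2}=\Big(\frac J{16}\Big)^2 .$$

Let $k=\lfloor\mathbb E\tau-J/2\rfloor$. For $n$ large we have $k\ge cR\sqrt{\log n}$, and $(k,k+J]$ contains all points within $J/4$ of $\mathbb E\tau$. By Chebyshev's inequality and (4.2), the surplus of the root at time $k$ is at least $15R/(16J)>1$. Q.E.D.

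### 4.4. Unequal speeds

Slow processors collect surplus from fast ones. We repeat this effect on nested sets of nodes.

*Proof of Theorem 3.1(c):* Put $\rho_1=(n/2)^{-1/M}<1$ and, for $1\le j<m$,
$$\delta_j=\frac{\rho_j}{M(m-j+1)},\qquad\rho_{j+1}=\rho_j+\delta_j .$$
Then
$$\rho_m=\rho_1\prod_{l=2}^m\Big(1+\frac1{Ml}\Big)\ge\rho_1\prod_{l=2}^m\Big(1+\frac1l\Big)^{1/M}=1 .$$
Give each node of $V=\{1,\dots,m\}$ the supply $\rho_1$ and an arc (4.1) with $H_i=R-2m$. For $j<l$ add the arc $(j,l)$ with characteristic $\min(\delta_j,\sigma t_+)$. Here $\sigma=1/(2m)$, and Lemma 4.1 applies.

Consider first an auxiliary iteration in which the arcs (4.1) are ignored and every active processor makes a step with the current prices. It starts from equal prices and runs through stages $j=1,\dots,m-1$. Stage $j$ consists of blocks of $M$ time units. In the last unit of each block, processors $j+1,\dots,m$ are idle.

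Suppose that the arcs leaving the nodes $i<j$ remain saturated, and that nodes $j,\dots,m$ have equal prices at the start of stage $j$. By symmetry, the nodes $l>j$ keep equal prices during this stage. Their surplus lies in $[\rho_j,\rho_j+\delta_j]$, while that of node $j$ is at least $\rho_j-(m-j)\delta_j>0$. In each block, $p_j-p_l$ therefore increases by at least
$$M\big(\rho_j-(m-j)\delta_j\big)-(M-1)(\rho_j+\delta_j)=\delta_j .$$

No surplus exceeds $\rho_m$, and no price decreases. Choose the stage lengths backwards, so that at the end of stage $j$ the difference $p_j-p_l$ exceeds $\delta_j/\sigma$ by at least $\rho_m$ times the total length of the later stages. The arcs leaving $j$ then remain saturated until the last stage ends, which justifies the supposition by induction. At the end, node $m$ has surplus $\rho_m\ge1$. The prices have risen by at most a constant $R_1$ depending only on $n$ and $M$.

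Now start from $0$, and precede the stages by $k_1=\lceil R/(2\rho_1)\rceil$ time units without idling. During these units the prices remain equal and all surpluses equal $\rho_1$. If $R/2+1+R_1\le R-2m$, the arcs (4.1) carry no flow throughout.

Until some surplus reaches $1$, the method of subsection 3.2 makes only steps of instruction 3, so it coincides with the auxiliary iteration. Hence a surplus reaches $1$ at some time later than $k_1$. Q.E.D.

## 5. CONCLUSIONS

For processors of equal speed, instantaneous messages, and the stepsize considered here, sending all partial updates reduces the worst case settling time from order $nR$ to order $R\sqrt{\log n}$, in the ranges of Theorem 3.1. Nonlinear arcs are then no worse than linear ones, up to a constant factor. A finite policy gives no reduction in order, and any fixed positive frequency of idling brings back a power of $n$.

We have not determined the exact exponent for unequal speeds, the exact order for infinite sets $Q\ne\mathbb N$, or the effect of message latency.

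## 6. APPENDIX: PROOF OF PROPOSITION 3.3

We divide prices and flows by $2R$. Lemma 3.1 is unchanged, we have $p(k)-p(0)\le1/2$, and the tolerance becomes $\epsilon=1/(2R)$. Put
$$s=2+\log n,\qquad\Lambda=\epsilon/10,\qquad\mu=3\Lambda,\qquad k_0=\lceil1/(2\mu)\rceil .$$

We shall measure how far the future prices rise above a line of slope $\lambda$. Parts B and C show that this measure decreases quickly in time wherever it is nearly affine in $\lambda$. Part D compares it with an explicit barrier.

**A.) A comparison sequence.** Define
$$y(k)=\min_{0\le j\le k}\big[p(j)+\mu(k-j)\big].$$
Then $p(0)\le y(k)\le p(k)$, and
$$y(k+1)=\min\{y(k)+\mu,\ p(k+1)\}.\tag{6.1}$$
We claim that
$$F(y(k))\le y(k+1)\qquad\text{for }k\ge k_0 .\tag{6.2}$$

Let $j$ attain the minimum defining $y_i(k+1)$. We have $j\ge1$, since $\mu(k+1)>1/2$. Comparison with the index $j-1$ gives $p_i(j)-p_i(j-1)\le\mu<\epsilon$. By promptness, $p_i(j)=F_i(p(j-1))$. Since $y(k)\le p(j-1)+\mu(k+1-j)$, it follows from (3.1) that
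$$F_i(y(k))\le p_i(j)+\mu(k+1-j)=y_i(k+1).$$
This proves (6.2).

For $k\ge k_0$ and $\lambda>0$ put
$$e(k,\lambda)=\Big(\max_{v\ge0}\big[p(k+v)-\lambda v\big]-y(k)-\mu\Big)_+,\qquad e(k,\infty)=\big(p(k)-y(k)-\mu\big)_+ .$$
The maximum is over integers and is attained, because the prices are bounded. Let $\Phi(k,\lambda)$ be the $\ell^s$ norm of the concatenated vector $(e(k,\lambda),e(k,\infty))$.

The entries of this vector lie in $[0,1/2]$ and $(2n)^{1/s}\le2$, so $\Phi\le1$. Each $e_i(k,\cdot)$ is convex and nonincreasing, and so is $\Phi(k,\cdot)$.

**B.) An energy inequality for running maxima.** Fix $k\ge k_0$, $\lambda>0$, and a level $c\ge0$. Put
$$x(v)=p(k+v)-y(k)-\mu-\lambda v-c,\qquad \ell(v)=\Big(\max_{0\le j\le v}x(j)\Big)_+,$$
$$u=(e(k,\lambda)-c)_+,\qquad w=(e(k,\infty)-c)_+ .$$
The sequence $\ell(v)$ is nondecreasing. It starts at $w$ and is eventually equal to $u$. Let $x',u',w'$ denote the corresponding objects with $k+1$ in place of $k$.

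Put $T(z)=F(y(k)+z)-F(y(k))$. This mapping is monotone, and $T(0)=0$. We have
$$p(k+v)\le y(k)+\ell(v)+(\mu+\lambda v+c).$$
Applying (3.1), the inequality $p(k+v+1)\le F(p(k+v))$, and (6.2), we obtain
$$x'(v)\le T(\ell(v)).\tag{6.3}$$
In particular $0\le u'\le T(u)$ and $0\le w'\le T(w)$.

Whenever $z\ge0$ and $0\le z'\le T(z)$, we have
$$\langle z-z',z\rangle\le2\big(\|z\|^2-\|z'\|^2\big).\tag{6.4}$$
To see this, write $T(z)=\Pi z$ as in Lemma 3.1, and put $\eta=\Pi z-z'\ge0$. The eigenvalues of $\Pi$ lie in $[0,1]$ and $\Pi z\ge z/2$. Hence
$$\|z'\|^2\le\langle z',\Pi z\rangle=\|\Pi z\|^2-\langle\eta,\Pi z\rangle\le\langle z,\Pi z\rangle-\tfrac12\langle\eta,z\rangle .$$
Since $z-z'=(z-\Pi z)+\eta$ and $\langle z-\Pi z,z\rangle\ge0$, this gives (6.4).

Put $\rho=y(k+1)-y(k)-\lambda$, so that $x(v+1)=x'(v)+\rho$. Then $u'\le(u-\rho)_+$, that is,
$$\min(\rho,u)\le u-u' .\tag{6.5}$$

Let $\delta(v)=\ell(v+1)-\ell(v)$. If $\delta_i(v)>0$, then (6.3) gives
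$$\ell_i(v+1)=x_i(v+1)\le T_i(\ell(v))+\rho_i .$$
We also have $\ell_i(v+1)\le u_i\le T_i(\ell(v))+u_i$. By (6.5),
$$\ell_i(v+1)-T_i(\ell(v))\le u_i-u_i'\qquad\text{whenever }\delta_i(v)>0 .\tag{6.6}$$

Consider the nonnegative convex function
$$\Psi(z)=q(y(k)+z)-q(y(k))-\langle g(y(k)),z\rangle .$$
Its gradient $z-T(z)$ is $1$-Lipschitz. The left side of (6.6) equals $\delta_i(v)+\partial_i\Psi(\ell(v))$. Multiply (6.6) by $\delta_i(v)$, sum over $i$, and use
$$\Psi(\ell+\delta)\le\Psi(\ell)+\langle\nabla\Psi(\ell),\delta\rangle+\tfrac12\|\delta\|^2 .$$
Summing over $v$ then yields
$$\tfrac12\sum_v\|\delta(v)\|^2+\Psi(u)-\Psi(w)\le\langle u-u',u-w\rangle .$$

By convexity, $\Psi(w)\le\langle w-T(w),w\rangle\le\langle w-w',w\rangle$. Define
$$\Gamma_i=\tfrac12\sum_v\delta_i(v)^2+(u_i-u_i')w_i .$$
We have shown that $\sum_i\Gamma_i\le\langle u-u',u\rangle+\langle w-w',w\rangle$. By (6.4),
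$$\sum_i\Gamma_i\le2\big(\|u\|^2+\|w\|^2-\|u'\|^2-\|w'\|^2\big).\tag{6.7}$$

**C.) The decrease of $\Phi$.** Let $h>0$ satisfy $\lambda+h\le\mu$, and put
$$\xi=2e(k,\lambda+h)-e(k,\lambda+2h),\qquad\theta(D)=\frac{D^2h}{D+h}.$$
By monotonicity and convexity, $e(k,\infty)\le\xi\le e(k,\lambda)$. The function $\theta$ is increasing on $[0,\infty)$. We claim that
$$\Gamma_i\ge\tfrac18\,\theta\big((\xi_i-c)_+\big).\tag{6.8}$$

If $w_i>0$, then $p_i(k)>y_i(k)+\mu$, and (6.1) gives $\rho_i=\mu-\lambda\ge h$. Hence (6.5) implies, for every $i$,
$$(u_i-u_i')w_i\ge\min(h,u_i)\,w_i\ge0 .$$
This proves (6.8) when $\xi_i\le c$.

Suppose that $\xi_i>c$, so that $e_i(k,\lambda+h)>0$. Let $t$ maximize $x_i(v)-hv$ over $v$, and put $D=x_i(t)$. Then
$$e_i(k,\lambda+h)=D+c-ht,\qquad e_i(k,\lambda+2h)\ge D+c-2ht,$$
so $D\ge\xi_i-c>0$. Moreover $x_i(v)\le D-h(t-v)$ for $v\le t$. In particular $\ell_i(t)=D\le u_i$.

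If $w_i\ge D/2$, then $\Gamma_i\ge\min(h,D)D/2\ge\theta(D)/2$.

If $w_i<D/2$, put $t'=(t-\lceil D/h\rceil)_+$. The value $\ell_i(t')$ is either $0$ or $w_i$. Thus $\ell_i$ rises by at least $D/2$ in at most $\lceil D/h\rceil\le(D+h)/h$ steps. The Cauchy–Schwarz inequality gives $\sum_v\delta_i(v)^2\ge\theta(D)/4$. This completes the proof of (6.8).

We now integrate (6.7) and (6.8) over $c>0$ against the measure
$$d\nu(c)=\tfrac12s(s-1)(s-2)\,c^{s-3}\,dc .$$
For $r\ge0$,
$$\int(r-c)_+^2\,d\nu=r^s,\qquad\int(r-c)_+^3\,d\nu=\frac{3r^{s+1}}{s+1}.$$
Jensen's inequality, applied to the convex function $D\mapsto h/(D+h)$, therefore gives
$$\int\theta((r-c)_+)\,d\nu\ge r^s\frac{sh}{sh+3r}.$$
Since $\xi_i\le\Phi(k,\lambda)$, it follows that
$$\Phi(k,\lambda)^s-\Phi(k+1,\lambda)^s\ge\frac1{16}\,\frac{sh}{sh+3\Phi(k,\lambda)}\sum_i\xi_i^s .$$

By the triangle inequality, the $\ell^s$ norm of $(\xi,e(k,\infty))$ is at least
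$$\Xi=2\Phi(k,\lambda+h)-\Phi(k,\lambda+2h)\ge0 .$$
Since $\xi\ge e(k,\infty)$, we have $\sum_i\xi_i^s\ge\Xi^s/2$. Therefore
$$\Phi(k,\lambda)^s-\Phi(k+1,\lambda)^s\ge\frac{\Xi^s}{32}\,\frac{sh}{sh+3\Phi(k,\lambda)} .\tag{6.9}$$
In particular, $\Phi(k,\lambda)$ is nonincreasing in $k$ for $\lambda<\mu$.

**D.) The barrier.** Put
$$L=\Big\lceil\frac{19200\sqrt s}{\Lambda}+\frac{512\,s}{\sqrt\epsilon}\Big\rceil .$$
For $0\le j\le L$ define $\Phi_j(\lambda)=\Phi(k_0+j,\lambda)$ and
$$z_j(\lambda)=1-\frac jL+\Big(2-\frac\lambda\Lambda\Big)_+^2,\qquad B_j(\lambda)=z_j(\lambda)^2+\Big(\frac{256\,s}L\Big)^2 .$$
On $(0,\infty)$ we have $0\le z_j\le5$ and $|z_j'|\le4/\Lambda$, and $z_j'$ is Lipschitz with constant $2/\Lambda^2$. Hence $B_j'$ is Lipschitz with constant $52/\Lambda^2$.

We show by induction that $\Phi_j\le B_j$ on $(0,\infty)$. This holds for $j=0$, since $B_0\ge1$. Suppose that it holds for some $j<L$, but that $\Phi_{j+1}(\lambda)>B_{j+1}(\lambda)$ for some $\lambda$.

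We must have $\lambda>\Lambda$, because $B_{j+1}\ge1$ on $(0,\Lambda]$. We may also assume $\lambda\le2\Lambda$, because beyond that point $B_{j+1}$ is constant and $\Phi_{j+1}$ is nonincreasing.

Put $B=B_j(\lambda)$ and $\omega=B-B_{j+1}(\lambda)$. Since $\sqrt B\ge256s/L$,
$$\omega\le\frac{2\sqrt B}L\le\frac B{128s},\qquad B-\omega<\Phi_{j+1}(\lambda)\le\Phi_j(\lambda)\le B .\tag{6.10}$$
As $\Phi\le1$, this implies $B\le2$. Choose
$$h=\frac\Lambda{25}\sqrt{B/s}.$$
Then $h\le\Lambda<\lambda$ and $\lambda+h\le\mu$.

By convexity, $\Phi_j(\lambda+h)\ge2\Phi_j(\lambda)-\Phi_j(\lambda-h)$. Using the induction hypothesis and then Taylor's formula, whose first order terms cancel, we get
$$\Xi\ge4(B-\omega)-2B_j(\lambda-h)-B_j(\lambda+2h)\ge B-4\omega-\frac{156h^2}{\Lambda^2}\ge B\Big(1-\frac1{2s}\Big).$$
Thus $\Xi^s\ge B^s/2$.

By (6.10), the left side of (6.9) at $k=k_0+j$ is less than $sB^{s-1}\omega$. Dividing by $B^s$, we find
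$$\frac{2s}{L\sqrt B}>\frac1{64}\,\frac{sh}{sh+3B}\ge\min\Big\{\frac1{128},\ \frac{\Lambda\sqrt s}{9600\sqrt B}\Big\}.$$
The left side is at most the first term of the minimum, since $\sqrt B\ge256s/L$. It is at most the second term, since $L\ge19200\sqrt s/\Lambda$. This contradiction completes the induction.

Finally, let $k=k_0+L$. We have $\Phi(k,2\Lambda)\le(256s/L)^2\le\epsilon/4$. Taking $v=1$ in the definition of $e(k,2\Lambda)$ gives
$$p(k+1)-p(k)\le p(k+1)-y(k)\le\mu+2\Lambda+\epsilon/4=3\epsilon/4 .$$
By promptness $p(k+1)=F(p(k))$, so every surplus at time $k$ lies in $[0,3\epsilon/4]$.

The next surplus vector is $F(p(k+1))-F(p(k))$. Its components lie in the same interval by Lemma 3.1. By promptness and induction, this remains true at all later times. The settling time is therefore at most
$$k_0+L=O\big(R\sqrt{\log n}+\sqrt R\,\log n\big).$$

Q.E.D.
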